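# Optimal subsampling for the quantile regression process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one weighted subsample can reproduce a quantile regression fit over an interval of quantile levels. The optimal subsampling estimator of Wang and Ma, computed from $n$ of the $N$ observations, has error of order $n^{-1/2}$ at one level. We keep their estimator and their subsampling probabilities, and replace the independent draws by a balanced draw along a pilot ordering of the data. After $O(\log\log n)$ passes, the distance to the full data estimator is $O_P(n^{-1})+o_P(N^{-1/2})$, at each level and in $L_2$ over the interval. This requires only second moment conditions on the covariates and no restriction on $n/N$. For bounded covariates the bound is uniform in the level, and no choice of $n$ observations and weights gives a better rate. In that case a subsample can match the efficiency of the full data for the whole process if and only if $n/\sqrt N\to\infty$. We also find the exact optimal constant when the error is measured on the probability scale.

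## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates affect different parts of the distribution of a response. Much of its value comes from comparing levels. The object of interest is therefore often the quantile regression process, that is, the coefficient vector as a function of the level $\tau$.

For massive data this process is expensive to compute, since each level requires a linear program with $N$ observations. It would be convenient to extract one small weighted data set that can be passed to standard software at any level.

Subsampling produces such data sets. Following the work of Wang, Zhu and Ma (2018) on logistic regression, Wang and Ma (2021) proved asymptotic normality of the inverse probability weighted quantile regression estimator and derived the probabilities that minimize its asymptotic variance. Their main theorem concerns one level, assumes $n=o(N)$, and gives the rate $n^{-1/2}$. For several levels they suggested universal probabilities, at some loss of efficiency. Later versions with Poisson sampling (Ai et al., 2021; Li, Zhang and Yuan, 2026) have the same rate. For smooth losses, Wang, Wang and Hu (2026) reduced the variance by stratifying on a pilot influence function, again at rate $n^{-1/2}$. Discrepancy theory gives a better exponent without any model. For bounded data, an average of hinge functions and its gradient can be approximated on a ball in $\mathbb R^p$ by $n$ weighted terms with error $O(n^{-1/2-1/(2p)})$; see Siegel (2023, Theorem 2), who builds on Matoušek (1996). The gain in the exponent fades as $p$ increases. For a model with only an intercept, the rate $n^{-1}$ is classical: one keeps equally spaced order statistics.

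In this paper, we obtain the rate $n^{-1}$ for the whole process in every fixed dimension, and we show that it is optimal. We sort the observations by a pilot estimate of their conditional ranks and draw a subsample that is balanced on every initial segment of the sorted list. At each level, only the observations misplaced by the pilot then contribute sampling noise. A pilot with error $\delta$ yields an estimator with error of order $(\delta/n)^{1/2}+n^{-1}$, and iteration leads to $n^{-1}$. The main difficulty is that only a bounded number of selected observations are expected within distance $n^{-1}$ of a quantile hyperplane. The usual quadratic approximation of the subsample target function is therefore unavailable.

The sampling tools we use are known. The draw is the cube method of Deville and Tillé (2004), in the fast form of Chauvet and Tillé (2006). Balanced sampling has been used to improve regression estimators before, for example by Choi and Kang (2023). The bound for initial segments uses the argument of Bárány and Grinberg (1981). Exponential inequalities for related rounding schemes appear in Chekuri, Vondrák and Zenklusen (2011) and Bansal (2024). Our contributions are the rate for the quantile regression process, the procedure that attains it, and the matching lower bounds.

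A different approach is to keep the full data in the final computation. It includes preprocessing (Portnoy and Koenker, 1997; Chernozhukov, Fernández-Val and Melly, 2022), divide and conquer (Volgushev, Chao and Cheng, 2019), and Newton-type corrections (Chen, Liu and Zhang, 2019; Su and Wang, 2024). Preprocessing also uses a pilot to predict the signs of residuals. These methods can attain full data efficiency, but they do not return one subsample that serves all levels, and our lower bounds do not apply to them.

## 2 Problem Statement

### 2.1 Model

Let $x_1,\dots,x_N$ be nonrandom nonzero vectors in $\mathbb R^p$, with $p$ fixed. Let $y_1,\dots,y_N$ be independent responses with distribution functions $F_1,\dots,F_N$. For an interval $T=[\tau_L,\tau_U]\subset(0,1)$ of length $|T|$, suppose that

$$F_i\{x_i^{\rm T}\beta_t(\tau)\}=\tau,\qquad \tau\in T,\quad i=1,\dots,N. \tag{1}$$

We allow $\tau_L=\tau_U$, which gives the model of Wang and Ma (2021).

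### 2.2 Full data estimation of $\beta(\tau)$

Write $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The full data estimator $\widehat\beta(\tau)$ is a measurable choice of minimizer of

$$Q_N(\beta,\tau)=\frac1N\sum_{i=1}^N\rho_\tau(y_i-x_i^{\rm T}\beta).$$

**Assumption 1.** There are positive constants $c_0$ and $C_0$ such that the following hold for large $N$.

(a) On $[x_i^{\rm T}\beta_t(\tau_L)-c_0,\ x_i^{\rm T}\beta_t(\tau_U)+c_0]$, $F_i$ has a density $f_i$ with $c_0\le f_i\le C_0$. The $f_i$ have a common modulus of continuity on these intervals.

(b) The covariates satisfy

$$\frac1N\sum_{i=1}^N\|x_i\|^2\le C_0,\qquad \lambda_{\min}\Big(\frac1N\sum_{i=1}^N\frac{x_ix_i^{\rm T}}{\|x_i\|}\Big)\ge c_0,\qquad \max_i\|x_i\|=o(\sqrt N).$$

When $T$ is a single level, Assumption 1 follows from the conditions of Theorem 4 of Wang and Ma (2021), with their continuity condition read as uniform in $i$. We say that the covariates are *bounded* if $\max_i\|x_i\|\le L$ for a constant $L$. This is assumed only where stated.

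Let $D_{N0}=N^{-1}\sum_ix_ix_i^{\rm T}$ and $D_N(\tau)=N^{-1}\sum_if_i\{x_i^{\rm T}\beta_t(\tau)\}x_ix_i^{\rm T}$. If these matrices converge, Theorem 4.1 of Koenker (2005) gives

$$\{\tau(1-\tau)D_N^{-1}(\tau)D_{N0}D_N^{-1}(\tau)\}^{-1/2}\sqrt N\{\widehat\beta(\tau)-\beta_t(\tau)\}\longrightarrow\mathbb N(0,I) \tag{2}$$

in distribution. An estimator within $o_P(N^{-1/2})$ of $\widehat\beta$ is therefore as efficient as $\widehat\beta$.

## 3 Subsampling based estimation

### 3.1 Subsampling based estimator and its error bound

Let $\pi_1,\dots,\pi_N$ be subsampling probabilities, which sum to one and may depend on the data. Let $R_i$ be the number of times that observation $i$ is selected, where $\sum_iR_i=n$ and $R_i$ has conditional mean $n\pi_i$. The subsample estimator $\widetilde\beta(\tau)$ minimizes

$$Q_n^*(\beta,\tau)=\sum_{i=1}^Nw_i\,\rho_\tau(y_i-x_i^{\rm T}\beta),\qquad w_i=\frac{R_i}{nN\pi_i}. \tag{3}$$

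The weights are the same at all levels. If the minimizer is not unique, our upper bounds hold for all minimizers.

Wang and Ma (2021) take $(R_1,\dots,R_N)$ to be multinomial. For their estimated optimal probabilities and $n=o(N)$, their Theorem 4 states that

$$\{D_N^{-1}(\tau)V_{\rm opt}D_N^{-1}(\tau)\}^{-1/2}\sqrt n\{\widetilde\beta(\tau)-\beta_t(\tau)\}\longrightarrow\mathbb N(0,I), \tag{4}$$

where $V_{\rm opt}$ is asymptotically positive definite. We change only the joint distribution of the $R_i$.

**Assumption 2.** For a constant $\kappa$, $\max_i\|x_i\|/\pi_i\le\kappa N$.

**Remark 1.** Under Assumption 1, this holds for the universal probabilities $\pi_i^U\propto\|x_i\|$ of Wang and Ma (2021). It holds for their L-optimal probabilities $\pi_i\propto|\tau-I(y_i<x_i^{\rm T}b)|\,\|x_i\|$, with any fixed $\tau$ and any pilot $b$. It also holds for their A-optimal probabilities if the estimate of $D_N(\tau)$ has a bounded condition number.

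Let $\tau_j=\tau_L+j|T|/n$ for $j=0,\dots,n$. A *pilot* is a list of vectors $b_0,\dots,b_n$, where $b_j$ is a guess at $\widehat\beta(\tau_j)$. It may depend on the data in any way. Its error is

$$\delta=\min\Big\{1,\ \max_j\|b_j-\widehat\beta(\tau_j)\|\Big\}.$$

Define the balancing vectors

$$z_i=\Big(1,\ \frac{x_i^{\rm T}}{N\pi_i},\ \frac{{\rm vech}(x_ix_i^{\rm T})^{\rm T}}{N\pi_i\|x_i\|}\Big)^{\rm T}\in\mathbb R^q,\qquad q=\frac{(p+1)(p+2)}2 .$$

The last block is needed only for Theorem 4(c). For all other results it can be dropped, leaving $q=p+1$.

**Algorithm 1.** Ordered balanced subsampling

- **Step 1:** For each $i$, find by bisection a rank $k_i\in\{0,\dots,n+1\}$ such that
$$x_i^{\rm T}b_{k_i-1}\le y_i<x_i^{\rm T}b_{k_i},$$
with the conventions $x_i^{\rm T}b_{-1}=-\infty$ and $x_i^{\rm T}b_{n+1}=\infty$. Sort the observations by increasing rank.

- **Step 2:** Set $W_i=n\pi_i$, and call $i$ *open* if $W_i$ is not an integer. While at least $q+1$ observations are open, make the following move.
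  - Find a nonzero vector $v$, supported on the first $q+1$ open observations, with $\sum_iv_iz_i=0$.
  - Let $s_+$ and $s_-$ be the largest numbers for which $W+s_+v$ and $W-s_-v$ lie in $\prod_i[\lfloor n\pi_i\rfloor,\lceil n\pi_i\rceil]$.
  - Move to $W+s_+v$ with probability $s_-/(s_++s_-)$, and to $W-s_-v$ otherwise.

- **Step 3:** While any observation is open, make the same kind of move on two open observations with $v=(1,-1)$. Return $R=W$.

Bisection finds a rank even if the pilot hyperplanes cross. Every move preserves $\sum_iW_i=n$, so there is never exactly one open observation. Every move has mean zero and closes at least one observation. Hence $R_i$ has the required mean, and at most $N$ moves are made. For fixed $p$ and $n\le N$, the time is $O(N\log n)$.

Let ${\rm pr}^*$ denote probability over the draw, given the data, the probabilities and the pilot. The following theorem bounds the error of one draw.

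**Theorem 1.** *Under Assumption 1, there are constants $c,C>0$, a nonrandom sequence $a_N=o(N^{-1/2})$, and events $\Omega_N$, determined by the data, with ${\rm pr}(\Omega_N)\to1$, such that the following holds on $\Omega_N$. For every $n$, every pilot, all probabilities satisfying Assumption 2, every $\tau^\circ\in T$ and every $r\in[n^{-1}+a_N,\,c]$, Algorithm 1 gives*

$${\rm pr}^*\Big\{\sup_{\tau\in T,\ |\tau-\tau^\circ|\le r}\|\widetilde\beta(\tau)-\widehat\beta(\tau)\|>Cr\Big\}\le C\exp\Big(-\frac{c\,nr^2}{r+\delta}\Big). \tag{5}$$

**Remark 2.** As $n,N\to\infty$, (5) shows that at each level

$$\|\widetilde\beta(\tau)-\widehat\beta(\tau)\|=O_P\{(\delta/n)^{1/2}+n^{-1}\}+o_P(N^{-1/2}).$$

Suppose that the second step of the two-step procedure of Wang and Ma (2021) is carried out by Algorithm 1, with the same consistent pilot and the same probabilities. If $n=o(N)$, then $\sqrt n\{\widetilde\beta(\tau)-\beta_t(\tau)\}\to0$ in probability. Thus the optimal asymptotic variance in (4) is reduced to zero.

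### 3.2 Optimal subsamples

We next ask how small the error can be when $|T|>0$. A *weighted subsample of size $n$* is any vector $w$ of nonnegative weights with at most $n$ nonzero entries, whose selected covariates span $\mathbb R^p$. It may be chosen with knowledge of all the data and of the true distribution.

At each level, $\sum_iw_i\rho_\tau(y_i-x_i^{\rm T}\beta)$ has a minimizer that interpolates at least $p$ selected observations (Koenker, 2005, Section 2.2). These are the basic solutions returned by the simplex method, and a unique minimizer is always one of them. Let $\beta_w(\tau)$ be a measurable choice of basic solution. Besides Euclidean distance, we consider the error on the probability scale,

$$e(\beta,\tau)=\max_{1\le i\le N}|F_i(x_i^{\rm T}\beta)-\tau|.$$

**Theorem 2 (Lower bounds).** *Let $|T|>0$.*

*(a) For every data set and every weighted subsample of size $n$,*

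$$\operatorname*{ess\,sup}_{\tau\in T}e\{\beta_w(\tau),\tau\}\ge\frac{p|T|}{2n},\qquad \int_Te\{\beta_w(\tau),\tau\}^2\,{\rm d}\tau\ge\frac{p^2|T|^3}{12n^2}. \tag{6}$$

*(b) Suppose that Assumption 1 holds and the covariates are bounded. There is a constant $c>0$ such that, on $\Omega_N$, every weighted subsample of size $n$ satisfies*

$$\|\beta_w(\tau)-\widehat\beta(\tau)\|\ge c\,n^{-1}-a_N$$

*on a set of levels of Lebesgue measure at least $|T|/2$.*

The right sides of (6) are the errors made by rounding $\tau$ to the nearest of $n/p$ equally spaced levels. The next theorem shows that both constants are exact.

**Theorem 3 (Optimal constants).** *Suppose that Assumption 1 holds, the covariates are bounded, $|T|>0$, $n\to\infty$ and $n=o(\sqrt N)$. Let $b(\cdot)$ be any estimator with $\sup_{\tau\in T}\|b(\tau)-\beta_t(\tau)\|=o_P(n^{-1})$; for example, $b=\widehat\beta$. From the data and $b$, one can construct a weighted subsample of size $n$ such that, in probability,*

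$$n\operatorname*{ess\,sup}_{\tau\in T}e\{\beta_w(\tau),\tau\}\to\frac{p|T|}2,\qquad n^2\int_Te\{\beta_w(\tau),\tau\}^2\,{\rm d}\tau\to\frac{p^2|T|^3}{12}.$$

**Remark 3.** Theorem 3 identifies the optimum, but its input is more accurate than its output, so we do not propose it as an estimation method. The next section attains the optimal rate without such an input. Theorem 2 concerns minimizers of a weighted check loss. It does not cover estimators that are afterwards smoothed across levels.

## 4 Iterative subsampling based on ordered balancing

By Theorem 1, the output of Algorithm 1 is more accurate than a crude pilot, so it can serve as the next pilot. To control the pilot at all levels, we average several fits. Wang and Ma (2021) use such an average as their final estimator. Here it is used only to order the data, and the final estimator comes from one subsample.

**Algorithm 2.** Iterative ordered balanced subsampling

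- **Step 1:** Set $B=\lceil\log n\rceil$ and $b_0=\dots=b_n=0$. Repeat the following $K$ times. Draw $B$ conditionally independent subsamples by Algorithm 1 with the current pilot, and replace each $b_j$ by the average of the $B$ estimates at level $\tau_j$.

- **Step 2:** Draw one more subsample by Algorithm 1 with the current pilot. For $\tau\in T$, let $\breve\beta(\tau)$ minimize (3) for this subsample.

The following theorem is our main result.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $0\le K\le n$. Let $n\to\infty$ and $N\to\infty$, with no restriction on $n/N$.*

*(a) The error $\|\breve\beta(\tau)-\widehat\beta(\tau)\|$ at each $\tau\in T$, and its $L_2(T)$ norm, are*

$$O_P\big(n^{-1+2^{-K-1}}\big)+o_P(N^{-1/2}).$$

*If $K\ge\log_2\log_2n$, they are $O_P(n^{-1})+o_P(N^{-1/2})$.*

*(b) If $K\ge\log_2\log_2n$, then*

$$\sup_{\tau\in T}\|\breve\beta(\tau)-\widehat\beta(\tau)\|=O_P(n^{-1}\log n)+o_P(N^{-1/2}).$$

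*(c) If $K\ge\log_2\log_2n$ and the covariates are bounded, then*

$$\sup_{\tau\in T}\|\breve\beta(\tau)-\widehat\beta(\tau)\|=O_P(n^{-1})+o_P(N^{-1/2}).$$

One pilot round gives the rate $n^{-3/4}$, and two give $n^{-7/8}$. Now take $K=\lceil\log_2\log_2n\rceil$. If $n/\sqrt N\to\infty$, then $\breve\beta(\tau)$ inherits the limit (2) at every level, although the sampling fraction may tend to zero.

For bounded covariates and $|T|>0$, Theorems 2(b) and 4(c) determine the required subsample size. There are weighted subsamples of size $n$ with

$$\sup_{\tau\in T}\sqrt N\,\|\beta_w(\tau)-\widehat\beta(\tau)\|\to0\quad\text{in probability}$$

if and only if $n/\sqrt N\to\infty$, and Algorithm 2 then produces one. Indeed, along a subsequence with $n=O(\sqrt N)$, the quantity $\sqrt N(cn^{-1}-a_N)$ is eventually bounded away from zero.

**Remark 4.** With this $K$, Algorithm 2 makes $O(\log\log n)$ passes over the data. For fixed $p$ and $n\le N$, ranking and sampling take $O(N\log n\log\log n)$ time in total. Every quantile regression that is solved has at most $n$ observations, and with $\pi_i^U$ no density is estimated. If all pilot draws are counted, the total size is $m=O(n\log n\log\log n)$. The term $n^{-1}$ is then $O(m^{-1}\log m\log\log m)$, compared with $m^{-1/2}$ in (4). The constants in Theorems 1 and 4 depend on $p$, and we do not treat growing dimension.

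# Supplementary material

## S.1 Proofs of theorems

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$, $|T|$, $c_0$, $C_0$, $\kappa$ and, for bounded covariates, $L$. The letter $u$ denotes a unit vector, and $\bar x=N^{-1}\sum_ix_i$. Define

$$g(\beta,\tau)=\frac1N\sum_ix_i\{I(y_i<x_i^{\rm T}\beta)-\tau\},\qquad g^*(\beta,\tau)=\sum_iw_ix_i\{I(y_i<x_i^{\rm T}\beta)-\tau\},$$

$$S(\beta,r)=\frac1N\sum_i\|x_i\|\,I(|y_i-x_i^{\rm T}\beta|\le r\|x_i\|).$$

The vectors $g$ and $g^*$ are subgradients of $Q_N$ and $Q_n^*$. We use two elementary facts.

- If $\|\beta'-\beta\|\le r$, then $I(y_i<x_i^{\rm T}\beta')$ and $I(y_i<x_i^{\rm T}\beta)$ differ only for observations counted in $S(\beta,r)$.
- If $u^{\rm T}g(\beta+ru,\tau)>0$ for all $u$, then by convexity every minimizer of $Q_N(\cdot,\tau)$ is within $r$ of $\beta$. The same holds for $g^*$ and $Q_n^*$.

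### S.1-1 Three lemmas

The first lemma contains all the properties of the full data needed for Theorems 1, 2 and 4.

**Lemma 1.** *Under Assumption 1, $\sup_{\tau\in T}\|\widehat\beta(\tau)-\beta_t(\tau)\|=O_P(N^{-1/2})$. Moreover, there are constants $c_1,C_1,r_0>0$, a positive sequence $a_N=o(N^{-1/2})$ and events $\Omega_N$ with ${\rm pr}(\Omega_N)\to1$ on which, for all $\tau\le\tau'$ in $T$, all $u$ and all $i$,*

$$\|g\{\widehat\beta(\tau),\tau\}\|\le a_N,\qquad S\{\widehat\beta(\tau),r\}\le C_1(r+a_N)\quad(r\ge0), \tag{S.1}$$

$$u^{\rm T}\big[g\{\widehat\beta(\tau)+ru,\tau\}-g\{\widehat\beta(\tau),\tau\}\big]\ge c_1r-a_N\quad(0\le r\le r_0), \tag{S.2}$$

$$x_i^{\rm T}\{\widehat\beta(\tau')-\widehat\beta(\tau)\}\ge c_1(\tau'-\tau)-a_N\|x_i\|, \tag{S.3}$$

$$\|\widehat\beta(\tau')-\widehat\beta(\tau)\|\le C_1(\tau'-\tau)+a_N. \tag{S.4}$$

*Proof.* By Assumption 1(b),

$$\frac1N\sum_i|x_i^{\rm T}u|\ge\frac1N\sum_i\frac{(x_i^{\rm T}u)^2}{\|x_i\|}\ge c_0. \tag{S.5}$$

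In particular, $m_N=\max_i\|x_i\|\ge c_0$. Choose $r_N$ with $\sqrt Nr_N\to\infty$ and $m_Nr_N\to0$, and take $N$ so large that $m_Nr_N\le c_0/2$. Let $\mathcal B$ be the set of points within $r_N$ of $\{\beta_t(\tau):\tau\in T\}$. Write $\bar g(\beta,\tau)=\mathbb Eg(\beta,\tau)$.

*Means.* Let $\beta\in\mathcal B$. Then

$${\rm pr}(|y_i-x_i^{\rm T}\beta|\le r\|x_i\|)\le Cr\|x_i\|,\qquad\text{so}\qquad\mathbb ES(\beta,r)\le Cr\quad(r\ge0). \tag{S.6}$$

The first inequality follows from the density bound if $r\|x_i\|\le c_0/2$, and it is trivial otherwise.

Put $L_0=2C_0/c_0$. Covariates with norm above $L_0$ contribute at most $c_0/2$ to the left side of (S.5). By the Cauchy–Schwarz inequality, $N^{-1}\sum_{\|x_i\|\le L_0}(x_i^{\rm T}u)^2\ge c_0^2/4$. Every observation contributes a nonnegative amount to the increment below. Keeping only those with $\|x_i\|\le L_0$ gives

$$u^{\rm T}\{\bar g(\beta+ru,\tau)-\bar g(\beta,\tau)\}\ge c_0^3r/4,\qquad0\le r\le r_0=c_0/(2L_0). \tag{S.7}$$

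*Fluctuations.* Let $\mathcal C$ consist of the half-spaces $\{(x,y):y<x^{\rm T}\beta\}$, the set differences of two such half-spaces, and the slabs $\{(x,y):|y-x^{\rm T}\beta|\le r\|x\|\}$. Each set is defined by at most two inequalities that are linear in $(x,y,\|x\|)$, so $\mathcal C$ is a Vapnik–Chervonenkis class. Its covering numbers at radius $t\le1$ in $L_2$ of any probability measure are therefore at most $(C/t)^C$.

Write $\xi_i(\Gamma)=I\{(x_i,y_i)\in\Gamma\}$. Apply symmetrization and the entropy integral bound (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4), and use $\int_0^s\{\log(C/t)\}^{1/2}{\rm d}t\le Cs^{1/2}$ for $s\le1$. For nonrandom numbers $\alpha_i$, this gives

$$\mathbb E\sup_{\Gamma\in\mathcal C'}\Big|\sum_i\alpha_i\{\xi_i(\Gamma)-\mathbb E\xi_i(\Gamma)\}\Big|\le C\Big(\sum_i\alpha_i^2\Big)^{1/4}\Big\{\mathbb E\sup_{\Gamma\in\mathcal C'}\sum_i\alpha_i^2\xi_i(\Gamma)\Big\}^{1/4} \tag{S.8}$$

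for each of the subclasses $\mathcal C'$ used below. The right side is always at most $C(\sum_i\alpha_i^2)^{1/2}$.

Suppose that $|\alpha_i|\le\|x_i\|$. For a sequence $\sigma_N\to0$, let $\mathcal C_N=\{\Gamma\in\mathcal C:\max_i\mathbb E\xi_i(\Gamma)\le\sigma_N\}$. Applying (S.8) with $\alpha_i^2$ in place of $\alpha_i$ shows that

$$\mathbb E\sup_{\Gamma\in\mathcal C_N}\sum_i\alpha_i^2\xi_i(\Gamma)\le C_0N\sigma_N+Cm_N\sqrt N=o(N).$$

Substituting this in (S.8), we obtain

$$\frac1N\sum_i\alpha_i\{\xi_i(\Gamma)-\mathbb E\xi_i(\Gamma)\}=\begin{cases}O_P(N^{-1/2})&\text{uniformly over }\mathcal C,\\ o_P(N^{-1/2})&\text{uniformly over }\mathcal C_N.\end{cases} \tag{S.9}$$

We use (S.9) with $\alpha_i$ equal to $\|x_i\|$ or to a coordinate of $x_i$. All stochastic orders in the rest of this proof are uniform in $\tau,\tau',u$ and $r$.

*The rate, (S.1) and (S.2).* Since $\bar g\{\beta_t(\tau),\tau\}=0$, (S.7) and (S.9) give

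$$u^{\rm T}g\{\beta_t(\tau)+ru,\tau\}\ge c_0^3r/4-O_P(N^{-1/2}),\qquad r\le r_0.$$

By convexity, $\Delta(\tau)=\widehat\beta(\tau)-\beta_t(\tau)$ is $O_P(N^{-1/2})$. We may therefore assume that $\sup_\tau\|\Delta(\tau)\|\le r_N$, so that $\widehat\beta(\tau)\in\mathcal B$.

Let $\beta\in\mathcal B$. If $r\le r_N$, the sets appearing in $S(\beta,r)$ and in $g(\beta+ru,\tau)-g(\beta,\tau)$ have probabilities at most $Cm_Nr_N\to0$. Both quantities are then within $o_P(N^{-1/2})$ of their means. If $r>r_N$, they are within $O_P(N^{-1/2})=o_P(r)$ of their means. With (S.6) and (S.7), this proves the second part of (S.1) and also (S.2), with an $o_P(N^{-1/2})$ term in place of $a_N$.

The optimality condition for $\widehat\beta(\tau)$ gives $\|g\{\widehat\beta(\tau),\tau\}\|\le S\{\widehat\beta(\tau),0\}=o_P(N^{-1/2})$. This is the first part of (S.1).

*Proof of (S.3) and (S.4).* By (1) and the density bounds,

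$$(\tau'-\tau)/C_0\le x_i^{\rm T}\{\beta_t(\tau')-\beta_t(\tau)\}\le(\tau'-\tau)/c_0. \tag{S.10}$$

Together with (S.5), this yields $\|\beta_t(\tau')-\beta_t(\tau)\|\le(\tau'-\tau)/c_0^2$. Put $h_N=4C_0m_Nr_N\to0$. If $\tau'-\tau\ge h_N$, then $m_N\|\Delta(\tau')-\Delta(\tau)\|\le(\tau'-\tau)/(2C_0)$, and both claims follow.

Suppose that $\tau'-\tau<h_N$. For $\beta$ and $\beta'$ within $r_N$ of $\beta_t(\tau)$ and $\beta_t(\tau')$, the region between their hyperplanes has probability at most $2h_N$ for each observation. Hence (S.9) and the bound on $g\{\widehat\beta(\tau),\tau\}$ give

$$\bar g\{\widehat\beta(\tau'),\tau'\}-\bar g\{\widehat\beta(\tau),\tau\}=o_P(N^{-1/2}).$$

Since $\max_i|x_i^{\rm T}\Delta(\tau)|\le m_Nr_N\to0$, the common modulus of continuity gives

$$\bar g\{\widehat\beta(\tau),\tau\}=D_N(\tau)\Delta(\tau)+o_P(N^{-1/2}).$$

By (S.10) it also gives $\|D_N(\tau')-D_N(\tau)\|=o(1)$, and by (S.5) we have $\lambda_{\min}\{D_N(\tau)\}\ge c_0^3$. Thus $\Delta(\tau')-\Delta(\tau)=o_P(N^{-1/2})$, and both claims again follow from (S.10).

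Finally, choose $a_N=o(N^{-1/2})$ so that it dominates these finitely many $o_P(N^{-1/2})$ terms with probability tending to one. ∎

The second lemma describes the draw. Let $P_j=\{i:k_i\le j\}$ for $j=0,\dots,n+1$. Each $P_j$ is an initial segment of the sorted list, and $P_{n+1}$ is the whole data set.

**Lemma 2.** *Under Assumption 2, every outcome of Algorithm 1 satisfies, for all $j$,*

$$\Big\|\sum_{i\in P_j}(w_i-N^{-1})x_i\Big\|+\Big\|\sum_{i\in P_j}(w_i-N^{-1})\frac{x_ix_i^{\rm T}}{\|x_i\|}\Big\|\le\frac Cn. \tag{S.11}$$

*If $\alpha_1,\dots,\alpha_N$ are fixed before the draw, with $\max_i|\alpha_i|\le\alpha$ and $\sum_in\pi_i\alpha_i^2\le\sigma^2$, then for $t>0$,*

$${\rm pr}^*\Big\{\Big|\sum_i\alpha_i(R_i-n\pi_i)\Big|\ge t\Big\}\le2\exp\Big\{-\frac1{4(q+1)}\min\Big(\frac{t^2}{\sigma^2},\frac t\alpha\Big)\Big\}. \tag{S.12}$$

*Proof.* While $P_j$ contains at least $q+1$ open observations, each move is confined to $P_j$ and preserves $\sum_{i\in P_j}W_iz_i$. After that, at most $q$ coordinates in $P_j$ can change, and the net change in each is at most one. Hence

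$$\Big\|\sum_{i\in P_j}(R_i-n\pi_i)z_i\Big\|\le q\max_i\|z_i\|\le q(1+2\kappa).$$

Since $w_i-N^{-1}=(R_i-n\pi_i)/(nN\pi_i)$, this proves (S.11).

For $|\lambda|\le\{(q+1)\alpha\}^{-1}$, define

$$\Phi(W)=\prod_i\Big[1+(W_i-\lfloor n\pi_i\rfloor)\{e^{(q+1)\lambda\alpha_i}-1\}\Big]^{1/(q+1)}.$$

As a function of any $q+1$ or fewer coordinates, $\Phi$ is a constant times a geometric mean of positive affine functions, so it is concave. Each move has mean zero and changes at most $q+1$ coordinates. By Jensen's inequality, $\Phi(W)$ is a supermartingale.

Its final value is $\exp\{\lambda\sum_i\alpha_i(R_i-\lfloor n\pi_i\rfloor)\}$. Write $\phi_i=n\pi_i-\lfloor n\pi_i\rfloor\le n\pi_i$. Using $\log(1+s)\le s$, and $e^s-1-s\le s^2$ for $|s|\le1$, we get

$$\log\mathbb E^*\exp\Big\{\lambda\sum_i\alpha_i(R_i-n\pi_i)\Big\}\le\sum_i\phi_i\,\frac{e^{(q+1)\lambda\alpha_i}-1-(q+1)\lambda\alpha_i}{q+1}\le(q+1)\lambda^2\sigma^2.$$

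Markov's inequality with $\lambda=\pm(q+1)^{-1}\min\{t/(2\sigma^2),1/\alpha\}$ gives (S.12). ∎

The third lemma shows that $P_j$ is close to the set of observations below the full data fit at level $\tau_j$.

**Lemma 3.** *On $\Omega_N$, let $0\le j\le n$. If $\delta<1$, then*

$$\begin{aligned}y_i-x_i^{\rm T}\widehat\beta(\tau_j)&<(\delta+a_N)\|x_i\|&&(i\in P_j),\\ y_i-x_i^{\rm T}\widehat\beta(\tau_j)&\ge-(\delta+a_N)\|x_i\|&&(i\notin P_j).\end{aligned} \tag{S.13}$$

*For every $\delta\le1$ and every $\beta$ with $\|\beta-\widehat\beta(\tau_j)\|\le r$,*

$$\frac1N\sum_i\|x_i\|\,\big|I(y_i<x_i^{\rm T}\beta)-I(i\in P_j)\big|\le C(r+\delta+a_N). \tag{S.14}$$

*Proof.* Let $\delta<1$. If $i\in P_j$, then $k_i\le j$ and

$$y_i<x_i^{\rm T}b_{k_i}\le x_i^{\rm T}\widehat\beta(\tau_{k_i})+\delta\|x_i\|.$$

If $i\notin P_j$, then $k_i-1\ge j$ and $y_i\ge x_i^{\rm T}\widehat\beta(\tau_{k_i-1})-\delta\|x_i\|$. In both cases (S.13) follows from (S.3).

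The left side of (S.14) is then at most $S\{\widehat\beta(\tau_j),r+\delta+a_N\}$, and (S.1) applies. If $\delta=1$, (S.14) follows from $N^{-1}\sum_i\|x_i\|\le C_0^{1/2}$. ∎

### S.1-2 Proof of Theorem 1

Take $a_N$ and $\Omega_N$ from Lemma 1. Choose $j$ with $|\tau_j-\tau^\circ|\le n^{-1}$. Let $t=Ar$, where the constant $A\ge1$ is chosen below, and take $c$ in the theorem so small that $t\le r_0$. Put $\beta_u=\widehat\beta(\tau_j)+tu$. By (S.1) and (S.2),

$$u^{\rm T}g(\beta_u,\tau_j)\ge c_1t-2a_N,\qquad\|g(\beta_u,\tau_j)\|\le C_1t+(C_1+1)a_N.$$

For $\tau\in T$ with $|\tau-\tau^\circ|\le r$, write

$$g^*(\beta_u,\tau)-g(\beta_u,\tau_j)=Z_u+\sum_i(w_i-N^{-1})x_i\{I(i\in P_j)-\tau\}+(\tau_j-\tau)\bar x,$$

where

$$Z_u=\sum_i(w_i-N^{-1})x_i\{I(y_i<x_i^{\rm T}\beta_u)-I(i\in P_j)\}$$

does not depend on $\tau$. By (S.11), the other two terms have total norm at most $Cr$, with $C$ independent of $A$. We can therefore fix $A$ so large that $\|Z_u\|\le r$ implies

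$$u^{\rm T}g^*(\beta_u,\tau)\ge c_1t/2,\qquad\|g^*(\beta_u,\tau)\|\le2C_1t \tag{S.15}$$

for all these $\tau$.

Let $\mathcal U$ be a fixed finite $\eta$-net of the unit sphere, with $\eta=c_1/(10C_1)$. Suppose that $\|Z_u\|\le r$ for every $u\in\mathcal U$. Consider $\beta=\widehat\beta(\tau_j)+\lambda u'$ with $\|u'\|=1$ and $\lambda\ge2t$, and choose $u\in\mathcal U$ with $\|u'-u\|\le\eta$. By convexity and (S.15),

$$\begin{aligned}Q_n^*(\beta,\tau)-Q_n^*(\beta_u,\tau)&\ge g^*(\beta_u,\tau)^{\rm T}\{(\lambda-t)u+\lambda(u'-u)\}\\&\ge\lambda c_1t/4-\lambda c_1t/5>0.\end{aligned}$$

Thus every minimizer is within $2t$ of $\widehat\beta(\tau_j)$. By (S.4), it is within $Cr$ of $\widehat\beta(\tau)$.

It remains to bound ${\rm pr}^*(\|Z_u\|>r)$. Each coordinate of $Z_u$ has the form $\sum_i\alpha_i(R_i-n\pi_i)$, where

$$|\alpha_i|\le\frac{\|x_i\|}{nN\pi_i}\,\big|I(y_i<x_i^{\rm T}\beta_u)-I(i\in P_j)\big|\le\frac\kappa n.$$

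By (S.14),

$$\sum_in\pi_i\alpha_i^2\le\frac\kappa{nN}\sum_i\|x_i\|\,\big|I(y_i<x_i^{\rm T}\beta_u)-I(i\in P_j)\big|\le\frac{C(r+\delta)}n.$$

Apply (S.12) with threshold $r/\sqrt p$, and note that $nr\ge nr^2/(r+\delta)$. A union bound over the $p$ coordinates and over $\mathcal U$ gives (5). ∎

### S.1-3 Proof of Theorem 2

(a) Let $U_i=F_i(y_i)$. If $\beta_w(\tau)$ interpolates observation $i$, then $|U_i-\tau|\le e\{\beta_w(\tau),\tau\}$. Hence every level with $e\{\beta_w(\tau),\tau\}\le t$ lies in at least $p$ of the intervals $[U_i-t,U_i+t]$ belonging to selected observations. These intervals have total length at most $2nt$, so the set of such levels has measure at most $2nt/p$.

Put $t_*=p|T|/(2n)$. It follows that the essential supremum is at least $t_*$, and that

$$\int_Te\{\beta_w(\tau),\tau\}^2\,{\rm d}\tau\ge\int_0^{t_*}2t\Big(|T|-\frac{2nt}p\Big){\rm d}t=\frac{|T|t_*^2}3=\frac{p^2|T|^3}{12n^2}.$$

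(b) Let $t\ge0$. If $\|\beta_w(\tau)-\widehat\beta(\tau)\|\le t$, then at least $p$ selected observations satisfy $|y_i-x_i^{\rm T}\widehat\beta(\tau)|\le tL$. For a given $i$, (S.3) shows that the levels with this property lie in an interval of length $(2t+a_N)L/c_1$. The set of levels with error at most $t$ therefore has measure at most

$$\frac{n(2t+a_N)L}{pc_1}.$$

Take $c=pc_1|T|/(4L)$ and $t=c/n-a_N$. If $t<0$, there is nothing to prove. Otherwise this measure is at most $|T|/2$. ∎

### S.1-4 Proof of Theorem 3

We select $p$ observations near each of $M=\lfloor n/p\rfloor$ quantile hyperplanes. We then weight them so that the fit visits these groups in turn.

*Choice of covariates.* Partition the ball of radius $L$ into $J$ cells of diameter at most $\eta$, where $\eta\le c_0/(2L)$ is a small constant. Retain the cells that contain at least $\eta N/J$ covariates. Fewer than $\eta N$ covariates are discarded. By (S.5), for every $u$ some retained covariate satisfies $|x_i^{\rm T}u|\ge c_0/2$.

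Choose retained covariates $v_1,\dots,v_p$ in this way, each time taking $u$ orthogonal to the previous choices. The matrix $V=(v_1,\dots,v_p)$ has $|\det V|\ge(c_0/2)^p$, so $\|V^{-1}\|\le C$ with $C$ independent of $\eta$. Let $G_l$ be the set of observations in the cell of $v_l$, and put $v=v_1+\dots+v_p$.

Since $V^{-1}v=(1,\dots,1)^{\rm T}$, we can fix $\eta$ so small that the following holds. Every matrix $X$ whose $l$th column is a covariate from $G_l$, for $l=1,\dots,p$, has $\|X^{-1}\|\le C$, and all entries of $X^{-1}v$ are positive.

*Choice of observations.* Divide $T$ into $M$ equal intervals, with midpoints $\mu_1<\dots<\mu_M$ and interior endpoints $s_1<\dots<s_{M-1}$. Put $s_0=0$ and $s_M=1$. For each $k$ and $l$, select the observation in $G_l$ that minimizes $|y_i-x_i^{\rm T}b(\mu_k)|$. The $p$ observations selected for $k$ form group $k$.

Each $G_l$ has at least $cN$ members. By Assumption 1(a), the probability that for some $(k,l)$ no member of $G_l$ satisfies $|y_i-x_i^{\rm T}\beta_t(\mu_k)|\le N^{-1/2}$ is at most $n\exp(-c\sqrt N)\to0$. Outside this event, all members of group $k$ satisfy

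$$|y_i-x_i^{\rm T}\beta_t(\mu_k)|\le N^{-1/2}+2L\sup_\tau\|b(\tau)-\beta_t(\tau)\|=o_P(n^{-1}).$$

Let $X_k$ have the covariates of group $k$ as its columns, and let $\gamma_k$ be the coefficient vector that interpolates the group. Then

$$\max_k\|\gamma_k-\beta_t(\mu_k)\|=o_P(n^{-1}).$$

By (S.10), the true hyperplanes at consecutive midpoints are at least $c/n$ apart at every $x_i$. Hence, with probability tending to one, for every $k$ all earlier groups lie strictly below the hyperplane of $\gamma_k$ and all later groups lie strictly above it. In particular, the groups are disjoint.

*Choice of weights.* Give group $k$ the positive weights $(s_k-s_{k-1})X_k^{-1}v$. The weighted sum of its covariates is then $(s_k-s_{k-1})v$. Let $\tau=s_{k-1}+\theta(s_k-s_{k-1})$ with $0<\theta<1$. The directional derivative of the weighted check loss at $\gamma_k$ in direction $u$ is

$$(s_{k-1}-\tau)v^{\rm T}u+\sum_{i\in\text{group }k}w_i\max(x_i^{\rm T}u,0)=\sum_{i\in\text{group }k}w_i\{\max(x_i^{\rm T}u,0)-\theta x_i^{\rm T}u\}.$$

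This is positive because $X_k$ is nonsingular. Hence $\gamma_k$ is the unique minimizer for $s_{k-1}<\tau<s_k$.

Uniformly over $k$ and these levels in $T$, we therefore have $e\{\beta_w(\tau),\tau\}=|\tau-\mu_k|+o_P(n^{-1})$. The essential supremum is $|T|/(2M)+o_P(n^{-1})$, and the integral of the square is $|T|^3/(12M^2)+o_P(n^{-2})$. Since $n/M\to p$, the theorem follows. ∎

### S.1-5 Proof of Theorem 4

We work on $\Omega_N$ and condition on the data.

*One draw.* For a pilot with error $\delta$, define

$$E_j=\sup_{\tau\in T,\ |\tau-\tau_j|\le1/n}\|\widetilde\beta(\tau)-\widehat\beta(\tau)\|,\qquad r_\delta(v)=\Big(\frac{\delta v}n\Big)^{1/2}+\frac vn+a_N\quad(v\ge1).$$

For $r=r_\delta(v)$ we have $nr^2\ge v\max(r,\delta)$, so $nr^2/(r+\delta)\ge v/2$. For a small constant $c'$ and large $n$ and $N$, Theorem 1 therefore gives

$${\rm pr}^*\{E_j>C_2r_\delta(v)\}\le Ce^{-cv},\qquad1\le v\le c'n.$$

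Let $Y_j$ be the smallest $v\in[1,c'n]$ with $E_j\le C_2r_\delta(v)$, and put $Y_j=c'n$ if there is none. Then, for constants $c_3,C_3>0$,

$$\mathbb E^*e^{c_3Y_j}\le C_3,\qquad{\rm pr}^*\{E_j>C_2r_\delta(Y_j)\text{ for some }j\}\le Cne^{-cn}. \tag{S.16}$$

*The pilot rounds.* Let $\delta_k$ be the pilot error after $k$ rounds, so that $\delta_0\le1$. In round $k+1$, let $\bar Y_j$ be the average of the $B$ conditionally independent copies of $Y_j$. By (S.16), a large enough constant $v_0$ satisfies

$${\rm pr}^*(\bar Y_j>v_0)\le(C_3e^{-c_3v_0})^B\le n^{-3}.$$

The function $r_\delta$ is increasing and concave. Outside the exceptional events, the triangle inequality thus gives $\delta_{k+1}\le C_2r_{\delta_k}(v_0)$. Over all levels, copies and rounds, the exceptional events have probability at most $CK(n^{-2}+Bne^{-cn})\to0$. Hence, with probability tending to one,

$$\delta_{k+1}\le C_4\{(\delta_k/n)^{1/2}+n^{-1}+a_N\},\qquad0\le k<K.$$

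Put $\epsilon_k=n^{-1+2^{-k}}$, so that $(\epsilon_k/n)^{1/2}=\epsilon_{k+1}\ge n^{-1}$. Choose $C_5\ge1$ with $C_4(2C_5^{1/2}+1)\le C_5$. Since $(a_N/n)^{1/2}\le a_N+n^{-1}$, induction gives

$$\delta_k\le C_5(\epsilon_k+a_N),\qquad0\le k\le K. \tag{S.17}$$

From now on we condition on a pilot satisfying (S.17), write $\delta=\delta_K$, and consider the final draw.

*Part (a).* We have $r_\delta(v)\le vr_\delta(1)\le Cv(\epsilon_{K+1}+a_N)$. The bound at a fixed level follows from (S.16) at a nearest grid point. Also, with probability tending to one,

$$\int_T\|\breve\beta(\tau)-\widehat\beta(\tau)\|^2{\rm d}\tau\le\frac2n\sum_{j=0}^nE_j^2\le C(\epsilon_{K+1}+a_N)^2\,\frac1n\sum_{j=0}^nY_j^2.$$

The last factor has bounded expectation, which proves the $L_2$ bound. If $K\ge\log_2\log_2n$, then $\epsilon_{K+1}\le\epsilon_K\le2/n$.

*Part (b).* Now $\delta\le C(n^{-1}+a_N)$. By (S.16), $\max_jY_j=O_P(\log n)$. The claim follows from $r_\delta(v)\le\delta+2v/n+a_N$.

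*Part (c).* Put $s=\delta+n^{-1}+a_N$, so that $s\le C(n^{-1}+a_N)\to0$. Let $h=As$, where $A\ge3$ is a large constant. Until $A$ is fixed, the constants below, including those in $O(s)$, do not depend on it.

We first show that the error is at most a constant multiple of $s$ for *every* outcome of the draw, at every level $\tau$ with $\tau\pm h\in T$. Choose indices $j^-<j<j^+$ whose grid levels are within $n^{-1}$ of $\tau-h$, $\tau$ and $\tau+h$. Put

$$\varepsilon_i=y_i-x_i^{\rm T}\widehat\beta(\tau),\qquad H^+=P_{j^+}\setminus P_j,\qquad H^-=P_j\setminus P_{j^-},\qquad H=H^+\cup H^-.$$

By (S.13) and (S.4),

$$|\varepsilon_i|\le Ch\|x_i\|\qquad(i\in H). \tag{S.18}$$

By (S.13) and (S.3), every $i\notin P_{j^+}$ has $\varepsilon_i\ge c_1(h-n^{-1})-2sL$. The corresponding upper bound holds for $i\in P_{j^-}$. For large $A$, therefore,

$$\varepsilon_i\ge c_1h/2\quad(i\notin P_{j^+}),\qquad\varepsilon_i\le-c_1h/2\quad(i\in P_{j^-}). \tag{S.19}$$

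In particular, $H$ contains every $i$ with $|\varepsilon_i|\le c_2h\|x_i\|$, where $c_2=c_1/(3L)$. Applying (S.2) at radius $c_2h$ gives $N^{-1}\sum_H|x_i^{\rm T}u|\ge ch$ for all $u$, when $A$ is large. By (S.1) and (S.18), $N^{-1}\sum_H\|x_i\|\le Ch$. The Cauchy–Schwarz inequality then gives

$$\frac1N\sum_H\frac{(x_i^{\rm T}u)^2}{\|x_i\|}\ge ch.$$

The matrix bound in (S.11), and its trace, transfer these inequalities to the subsample with error $O(n^{-1})$. For large $A$,

$$\sum_Hw_i|x_i^{\rm T}u|\ge\sum_Hw_i\frac{(x_i^{\rm T}u)^2}{\|x_i\|}\ge ch,\qquad\sum_Hw_i|\varepsilon_i|\le Ch\sum_Hw_i\|x_i\|\le Ch^2. \tag{S.20}$$

Next, combine (S.11), (S.14) with $r=0$, and the first part of (S.1). For $0\le l\le n$, they give

$$\sum_{P_l}w_ix_i=\tau_l\bar x+O(s),\qquad\sum_{i=1}^Nw_ix_i=\bar x+O(s).$$

Since $|\tau_j-\tau|\le1/n$ and $|\tau_{j^+}-2\tau_j+\tau_{j^-}|\le4/n$, it follows that

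$$\sum_iw_ix_i\{I(i\in P_j)-\tau\}=O(s),\qquad\sum_{H^+}w_ix_i-\sum_{H^-}w_ix_i=O(s). \tag{S.21}$$

For $r>0$, define

$$d_i=x_i^{\rm T}u\,\{I(\varepsilon_i<rx_i^{\rm T}u)-I(i\in P_j)\}.$$

By (S.19), $d_i\ge0$ for $i\notin H$. The indicators $I(\varepsilon_i<rx_i^{\rm T}u)$ and $I(x_i^{\rm T}u>0)$ can differ only if $|x_i^{\rm T}u|\le|\varepsilon_i|/r$. Hence

$$d_i\ge\frac{|x_i^{\rm T}u|\pm x_i^{\rm T}u}2-\frac{|\varepsilon_i|}r\qquad(i\in H^\pm).$$

Summing these bounds and using (S.20) and (S.21), we obtain

$$u^{\rm T}g^*\{\widehat\beta(\tau)+ru,\tau\}=\sum_iw_id_i+O(s)\ge ch-Cs-\frac{Ch^2}r.$$

Fix $A$ so large that $Cs\le ch/3$, and then take $r=3Ch/c$. The right side is positive for every $u$. By convexity, $\|\breve\beta(\tau)-\widehat\beta(\tau)\|\le r$, which is a constant multiple of $s$.

The remaining levels lie within $h$ of $\tau_L$ or $\tau_U$. Apply Theorem 1 at these two points with radius $vs$, for a fixed $v\ge A$. Since $\delta\le s$ and $ns\ge1$, the probability that the error exceeds $Cvs$ at any such level is at most $Ce^{-cv}$ for large $n$ and $N$. The supremum over $T$ is therefore $O_P(s)=O_P(n^{-1})+o_P(N^{-1/2})$. ∎
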